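# Leaving the Trap: How Fast Shampoo and Muon Separate Cloned Units

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with cloned units lies on a manifold that gradient training cannot leave, which is one mechanism for loss of plasticity. This invariance is shared by SGD, Muon and Shampoo, so it cannot tell them apart. We ask how long each takes to leave from a small distance $\varepsilon$. For deep networks with analytic activations on non-stationary data, we find three regimes, valid while the underlying narrow network stays non-degenerate. Shampoo takes a square root of the distance at every step and leaves in $\log_2\log(1/\varepsilon)+O(1)$ steps. We locate this time to within two steps. Muon, although it is Shampoo without accumulation, needs at least order $\log(1/\varepsilon)$ steps when the narrow network's matrices are square, as SGD does. In that case it moves the weights of the clones apart at full speed while their activations remain cloned. When a cloned layer is adjacent to a layer with more distinct units, Muon with exact orthogonalization generically leaves in a single step.

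## 1 Introduction

A network that keeps learning must be able to give redundant units new roles. This need arises in continual learning, where units become duplicated over time, and in model growth, where they are duplicated on purpose. Joudaki et al. (2026) showed that duplication confines training to a *cloning manifold*. Their manifold is larger than the set of identical copies: weights may differ, provided that they have equal row sums and equal column sums between groups of clones. They observe that SGD, momentum and Adam are all confined to it, and show experimentally that a small perturbation can start an escape.

This leaves a quantitative question. **If the optimizers share the same trap, do they also need the same time to get out of it?** For an update that is Lipschitz in the gradient, the distance grows at most geometrically, so escape from distance $\varepsilon$ takes at least order $\log(1/\varepsilon)$ steps. Shampoo and Muon are not Lipschitz near the manifold. They enlarge weak directions of the gradient, and differences between clones are weak directions. One might expect both to escape at once.

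We show that the answer depends on the optimizer's memory and on the shapes of the matrices. Write $d$ for the distance to the manifold and $\eta$ for the step size.

| Optimizer | Effect of one step | Steps to leave |
|---|---|---|
| SGD; Muon on matched matrices | at most geometric growth | at least order $\log(1/\varepsilon)$ |
| Shampoo | $d\mapsto\eta\sqrt d$ | $\log_2\log(1/\varepsilon)+O(1)$ |
| Muon with a mismatched matrix | $d\mapsto\eta$ | $1$ |

The larger manifold of Joudaki et al. is essential here. Measured against identical copies, Muon appears to escape in one step even on matched matrices. In fact it travels along the larger manifold, and the network still computes nearly the function of a narrow one.

**Summary of Contributions.**

- **An escape law for Shampoo (Sec. 3).** We bound the distance from above and below, for every direction of the initial perturbation and every batch size.
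- **A shape dichotomy for Muon (Sec. 4).** A condition on the numbers of distinct units in adjacent layers separates one-step escape from escape that takes at least logarithmic time.
- **Distinct weights with cloned activations (Sec. 4).** In the slow case, Muon makes full-rank updates in the part of the weights that neither the forward pass nor the backward pass sees.

### 1.1 Background and Related Work

**Invariant sets.** Loss of plasticity is documented by Dohare et al. (2024). Identical units and their plateaus were studied by Saad and Solla (1995) and Fukumizu and Amari (2000), and escape from such plateaus in logarithmic time is classical. Chen et al. (2023) show that SGD noise can attract trajectories to these sets. R. Zhao et al. (2026) prove very long trapping for SGD in a two-unit ReLU model, by a mechanism specific to ReLU gates.

**Model growth.** The work closest to our question is Yu et al. (2026). They prove that Muon's Newton–Schulz iteration preserves exact copies, and they break the symmetry by an asymmetric reset of the optimizer state. Their argument concerns points on the manifold. Ours concerns its neighborhood, where the optimizers differ.

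**Matrix optimizers.** Shampoo is due to Gupta et al. (2018) and Muon to Jordan et al. (2024). Bernstein and Newhouse (2024) noted that Shampoo without accumulation orthogonalizes the gradient. Long et al. (2026) study the dimension dependence of Muon's escape from saddle points, and Rhee et al. (2026) show that Muon avoids slow saddle-to-saddle dynamics in matrix factorization. Near a cloning manifold the gradient need not be small, and its large part controls how its small part is preconditioned. To our knowledge, neither the doubly logarithmic law nor the shape dichotomy has appeared before.

**Tools.** Our subspace estimates follow the methods of Davis and Kahan (1970) and Wedin (1972). The expansion of small singular values in Appendix A.5 is in the spirit of Stewart (1984). We prove the versions we need.

## 2 Cloning Manifolds and the Distance to Them

Consider a network with parameters $\theta=(W_1,\dots,W_H)$, depth $H\ge2$ and widths $n_0,\dots,n_H$. It computes $h_0=x$, $z_l=W_lh_{l-1}$ and, for $l<H$, $h_l=\phi(z_l)$. The activation $\phi$ is real analytic on $\mathbb R$ and is not a polynomial. Examples are tanh, sigmoid, GELU, SiLU and softplus. For the squared loss on a batch of $b$ samples, the backward signals and gradients are

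$$\delta_H=z_H-y,\qquad \delta_l=\phi'(z_l)\odot W_{l+1}^\top\delta_{l+1},\qquad G_l=\sum_{i=1}^b\delta_l^{(i)}h_{l-1}^{(i)\top}.$$

Split layer $l$ into $k_l$ blocks of any sizes, with inputs and outputs as singletons. The layer *contains clones* if $n_l>k_l$. Let $P_l$ be the orthogonal projection onto vectors that are constant on blocks, and let $P_l^\perp=I-P_l$. Use index 1 for the range of $P_l$ and index 2 for its complement. A matrix $X$ between layers then has four parts $X^{11},X^{12},X^{21},X^{22}$. Matrix norms are operator norms, and we write

$$\operatorname{off}(X)=\max\{\|X^{12}\|,\|X^{21}\|\}.$$

For a tuple of matrices we take the maximum over layers.

**Definition 2.1 (Distance).** The distance to the cloning manifold is $d(\theta)=\operatorname{off}(\theta)$, and the manifold is $\mathcal M_C=\{d=0\}$. We write $\bar\theta$ for the orthogonal projection of $\theta$ onto $\mathcal M_C$, and call $W_l^{22}$ the *residual*.

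The condition $d=0$ is exactly the row-sum and column-sum condition of Joudaki et al. Identical copies are the points of $\mathcal M_C$ with zero residual. On $\mathcal M_C$, induction over layers shows that $h_l$ and $\delta_l$ are constant on blocks and do not depend on the residual. The network computes the function of a *base network* of widths $k_l$.

**Definition 2.2 (Regular point).** A point of $\mathcal M_C$ is regular if, as functions of $(x,y)$, the $k_l$ block values of $h_l$ are linearly independent for each $0\le l<H$, and the $k_l$ block values of $\delta_l$ are linearly independent for each $1\le l\le H$.

**Data.** Batches lie in a fixed cube $\Omega\subset\mathbb R^{b(n_0+n_H)}$. Given the past, each batch has a density bounded by a constant $\rho$. The distribution may otherwise change arbitrarily and adaptively at every step.

**Optimizers.** We drop the layer index when it is clear. Each matrix is updated by

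$$W_{t+1}=(1-\eta\lambda)W_t-\eta Q_t,\qquad 0<\eta\le1,\quad 0\le\eta\lambda\le1.$$

- *Shampoo* has parameters $\beta\in(0,1)$, $p\in(0,1/4]$ and $\nu\ge0$. It sets $L_t=\beta L_{t-1}+G_tG_t^\top$, $R_t=\beta R_{t-1}+G_t^\top G_t$ and
$$Q_t=(L_t+\nu I)^{-p}\,G_t\,(R_t+\nu I)^{-p}.$$
Negative powers are pseudo-inverse powers. The standard exponent is $p=1/4$.
- *Momentum SGD* sets $M_t=\mu M_{t-1}+G_t$, with $\mu\in[0,1)$, and $Q_t=M_t$.
- A *spectral rule* takes a singular value decomposition $M_t=\sum_i s_iu_iv_i^\top$ and sets $Q_t=\sum_i\psi_iu_iv_i^\top$, with coefficients bounded by a constant. *Muon* takes $\psi_i=1$ if $s_i>0$ and $\psi_i=0$ otherwise. Its Newton–Schulz approximations are also spectral rules.

The initial optimizer state has the form produced by training on the manifold: $M_{-1},L_{-1},R_{-1}$ vanish outside their $11$ parts. We assume $L_{-1}^{11}$ and $R_{-1}^{11}$ are positive definite. On $\mathcal M_C$ the gradient also vanishes outside its $11$ part, so SGD, Muon and Shampoo all preserve $\mathcal M_C$. We start instead from a perturbed point, write $d_t=d(\theta_t)$, and set $\varepsilon=d_0>0$.

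**The window of validity.** Fix any compact set $K$ of regular points and let

$$\mathcal N=\{\theta:\bar\theta\in K,\ d(\theta)\le\bar d\},\qquad T=\min\{t:\theta_t\notin\mathcal N\},$$

where $\bar d\in(0,1]$ is a small constant chosen in the proofs. Constants may depend on the architecture, partition, $K$, $\Omega$, $\rho$, $b$, $\beta,p,\mu,\lambda$ and the initial optimizer state. They never depend on $t$, $\varepsilon$ or $\eta$.

Updates are bounded on $\mathcal N$. Hence, if $\bar\theta_0$ stays a fixed distance inside $K$ and $\varepsilon\le\bar d/2$, then $T\ge c/\eta$ surely.

The next statement says that regularity is generic, and that $d$ measures cloning of the signals.

**Proposition 2.1.** *Almost every point of $\mathcal M_C$ is regular. There are $C,\kappa>0$ such that, for $\theta\in\mathcal N$:*

1. *Forward and backward signals differ within a block by at most $Cd(\theta)$, and the output is within $Cd(\theta)^2$ of that of a base network.*
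2. *For every $u>0$, with probability at least $1-Cu^\kappa$, some signal on the batch differs within a block by at least $u\,d(\theta)$.*

## 3 Shampoo: Escape in Doubly Logarithmic Time

Set $a=1-2p$ and $\omega=\eta^{1/(2p)}$. The recursion $\hat d_{t+1}=\eta\hat d_t^{\,a}$ with $\hat d_0=\varepsilon$ has the solution

$$\hat d_t=\omega\,(\varepsilon/\omega)^{a^t}.$$

Let $\tau_r$ be the first time at which $d_t\ge r$.

**Theorem 3.1 (Escape law).** *Train every matrix by Shampoo, with damping $\nu\le\varepsilon^2$ and any batch size. For each $\gamma\in(0,1)$ there is $C_\gamma>1$ such that the following hold for every $\theta_0\in\mathcal N$ with $d(\theta_0)=\varepsilon>0$.*

1. *For every integer $n\ge0$ with $\hat d_n\le\omega/C_\gamma$, with probability at least $1-\gamma$, either $T<n$ or*
$$\hat d_n/C_\gamma\le d_n\le C_\gamma\hat d_n.$$
2. *For every $r\in(\varepsilon,\omega/C_\gamma]$, put*
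$$t_r=\frac1{\log(1/a)}\,\log\frac{\log(\omega/\varepsilon)}{\log(\omega/r)}.$$
*With probability at least $1-\gamma$, either $T<t_r+2$ or $|\tau_r-t_r|<2$.*

For standard Shampoo, $\hat d_t=\eta^2(\varepsilon/\eta^2)^{2^{-t}}$. A distance of order $\eta^2$ is reached after $\log_2\log(\eta^2/\varepsilon)+O(1)$ steps. When $T\ge c/\eta$, the alternative involving $T$ is excluded unless $\varepsilon$ is doubly exponentially small in $1/\eta$.

**Proof idea.** At distance $d$ the off-diagonal part of the gradient has size $d$. The accumulators have eigenvalues of order one along block-constant directions, and of order at most $d^2$ elsewhere. Past gradients hold the leading eigenspace in place, so a fixed fraction of the new off-diagonal part falls outside it. That fraction is multiplied by at least order $(d^2)^{-p}$, which gives an update of size $d^{1-2p}$. The new distance is far larger than all earlier ones, so the argument repeats. We must also show that no direction of perturbation is invisible to the data, and that errors do not accumulate. Full proofs are in Appendix A.4.

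**Remark 3.1.** The theorem does not assume that the manifold is unstable for the loss. Positive curvature and weight decay do not delay this phase, because each step overwhelms the displacement that caused it.

## 4 Muon: A Dichotomy by Shape

**Definition 4.1 (Matched matrix).** The matrix $W_l$ is *mismatched* if one of the layers $l-1,l$ contains clones and has strictly fewer blocks than the other. Otherwise it is *matched*.

If both layers contain clones, $W_l$ is matched exactly when $k_{l-1}=k_l$, that is, when the base matrix is square.

**Theorem 4.1 (Slow escape).** *Let each matrix use either momentum SGD or a spectral rule. Suppose that every $W_l$ using a spectral rule is matched and satisfies $b\ge\min(k_{l-1},k_l)$.*

1. *There are $q\in(0,1]$ and $C$ such that, for every $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
$$d_t\le\varepsilon\,\gamma^{-1/q}\exp(C\eta^qt)\qquad\text{for all }t\le T.$$
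2. *Suppose also that $W_l$ uses Muon, that both its layers contain clones, that $\mu>0$, and that $b\ge\min(n_{l-1},n_l)$. For almost every $\theta_0$, almost surely, at every step all singular values of the residual increment $W_{t+1}^{22}-(1-\eta\lambda)W_t^{22}$ are at least $\eta-d_t-d_{t+1}$.*

**Theorem 4.2 (One-step escape).** *Suppose that a mismatched matrix $W_l$ uses Muon and that $b>\min(k_{l-1},k_l)$. Start from $\bar\theta+\varepsilon E$, where $\bar\theta\in\mathcal M_C$ and $E\perp\mathcal M_C$ has $\operatorname{off}(E)=1$. For almost every $(\bar\theta,E)$ and almost every first batch,*
$$d_1\ge\eta-O(\varepsilon)\qquad\text{as }\varepsilon\to0.$$
*The implied constant depends on $\bar\theta$, $E$ and the batch.*

**Proof idea.** A spectral rule keeps the singular vectors of its input. If $M^{11}$ is square and invertible, a slight rotation of the leading singular spaces absorbs the whole off-diagonal part. The small singular values, which Muon raises to one, then lie almost entirely in the residual. If $M^{11}$ is rectangular, it has a kernel on one side. The off-diagonal part acting on that kernel cannot be absorbed. It creates a singular value of order $\varepsilon$, and Muon raises it to one. Full proofs are in Appendix A.5.

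**Implication for diagnostics.** Start within $\varepsilon$ of identical copies, in the setting of Theorem 4.1(2). After one step, every singular value of the residual is at least $\eta-O(\varepsilon)$ with high probability. A test based on the weights will report that the clones have separated. By Proposition 2.1, their signals still agree to $O(\varepsilon)$, and the output is within $O(\varepsilon^2)$ of that of a base network.

**Implication for the role of memory.** Setting $\beta=\nu=0$ in Shampoo gives the spectral rule $\psi_i=s_i^{1-4p}$ on the nonzero singular values. This falls under Theorem 4.1. On matched matrices, accumulation is therefore what causes the fast escape.

The separation can be stated without reference to $T$. Take $p=1/4$ and $\eta=1/\log(1/\varepsilon)$, and start a fixed distance inside $K$, so that $T\ge c\log(1/\varepsilon)$. With probability at least $1-\gamma$, Shampoo reaches distance $\eta^2/C_\gamma$ in $\log_2\log(1/\varepsilon)+O(1)$ steps. With the same probability, Muon on matched matrices stays within $\varepsilon^{1-o(1)}$ for $c\log(1/\varepsilon)$ steps.

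**Remark 4.1.** Theorem 4.2 needs singular values of order $\varepsilon$ to be raised to order one. A fixed number of Newton–Schulz iterations does this only above a threshold. Theorem 4.1(1) holds for every number of iterations.

## 5 Conclusion

Optimizers that share a cloning manifold can leave it on three different time scales. Shampoo's accumulators turn a small difference between clones into its square root. Muon either exposes that difference at once or spends its large updates on the residual, according to the shape of the base matrices.

Our results cover fully connected networks without biases, analytic activations, squared loss and data with a bounded density. The constants depend on width, and we report no experiments. Theorem 4.1 is only a lower bound on the escape time. Theorem 3.1 ends at distance of order $\omega$. It remains open what happens beyond that scale, and in particular whether Shampoo can be recaptured by the manifold as SGD can.

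## References

- Bernstein, J., Newhouse, L. (2024). Old optimizer, new norm: An anthology. arXiv:2409.20325.
- Carbery, A., Christ, M., Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12.
- Chen, F., Kunin, D., Yamamura, A., Ganguli, S. (2023). Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*.
- Davis, C., Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7.
- Dohare, S., et al. (2024). Loss of plasticity in deep continual learning. *Nature* 632.
- Fukumizu, K., Amari, S. (2000). Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13.
- Gupta, V., Koren, T., Singer, Y. (2018). Shampoo: Preconditioned stochastic tensor optimization. *ICML*.
- Jordan, K., et al. (2024). Muon: An optimizer for hidden layers in neural networks. Blog post.
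- Joudaki, A., et al. (2026). Barriers for learning in an evolving world: Mathematical understanding of loss of plasticity. *ICLR*. arXiv:2510.00304.
- Long, Y., Gu, Y., Xie, Z. (2026). Dimension-free saddle-point escape in Muon. arXiv:2605.09331.
- Rhee, M., Simon, J., Karkada, D. (2026). Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics. arXiv:2606.30509.
- Saad, D., Solla, S. A. (1995). On-line learning in soft committee machines. *Phys. Rev. E* 52.
- Stewart, G. W. (1984). A second order perturbation expansion for small singular values. *Linear Algebra Appl.* 56.
- Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12.
- Yu, Q., et al. (2026). SPARKLING: Balancing signal preservation and symmetry breaking for width-progressive learning. *ICML*. arXiv:2602.02472.
- Zhao, R., et al. (2026). Rare gate disagreements can limit plasticity: When gradient flow mispredicts finite-batch SGD. arXiv:2610.11475.

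## A Theoretical Appendix

We use three standard facts.

- A nonzero real analytic function on $\mathbb R^N$ has a zero set of measure zero.
- A product of two such functions is nonzero.
- Orthogonal projections $P,\Pi$ of equal rank satisfy $\|P-\Pi\|=\|P^\perp\Pi\|=\|\Pi^\perp P\|$.

We identify a part such as $X^{21}$ with the matrix obtained by setting the other three parts to zero.

### A.1 The network near the manifold

Write $\theta=\bar\theta+E$, so that $E$ has only $12$ and $21$ parts. Let $\dot z_l,\dot h_l,\dot\delta_l$ be the derivatives at $\bar\theta$ of $P_l^\perp z_l,P_l^\perp h_l,P_l^\perp\delta_l$ in direction $E$. Undotted signals in the following formulas are evaluated at $\bar\theta$. Entrywise multiplication by a block-constant vector commutes with $P_l$. Hence $\dot h_0=0$, $\dot\delta_H=0$, and

$$\begin{aligned}
\dot z_l&=E_l^{21}h_{l-1}+W_l^{22}\dot h_{l-1},\qquad \dot h_l=\phi'(z_l)\odot\dot z_l,\\
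\dot\delta_l&=\phi''(z_l)\odot(W_{l+1}^\top\delta_{l+1})\odot\dot z_l+\phi'(z_l)\odot\big((E_{l+1}^{12})^\top\delta_{l+1}+(W_{l+1}^{22})^\top\dot\delta_{l+1}\big).
\end{aligned}\tag{1}$$

**Lemma A.1 (Every direction is visible).** *Uniformly for $\bar\theta\in K$, $d=d(\theta)\le1$ and batches in $\Omega$,*

$$\|G\|\le C,\qquad \operatorname{off}(G)\le Cd,\qquad \|G^{22}\|\le Cd^2.\tag{2}$$

*If $\bar\theta$ is regular and $E\ne0$, the derivative of the off-diagonal part of $G$ in direction $E$ is a nonzero function of the batch.*

*Proof.* The vectors $P_l^\perp h_l$ and $P_l^\perp\delta_l$ vanish at $\bar\theta$, so they are $O(d)$ at $\theta$. This gives (2). The derivatives of $G_l^{21}$ and $G_l^{12}$ are the batch sums of $\dot\delta_lh_{l-1}^\top$ and $\delta_l\dot h_{l-1}^\top$. By taking all samples equal, it suffices to show that one of these products is nonzero.

By regularity, no coordinate of $h_l$ or $\delta_l$ vanishes identically. The same then holds for $\phi'(z_l)$, which is a factor of $\delta_l$.

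Suppose some $E_l^{21}$ is nonzero, and take the smallest such $l$. Then $\dot z_l=E_l^{21}h_{l-1}$ by (1), and this is nonzero by regularity. So $\dot h_l\not\equiv0$ and $\delta_{l+1}\dot h_l^\top\not\equiv0$.

Otherwise every $\dot z_l$ vanishes. Take the largest $l$ with $E_{l+1}^{12}\ne0$. Then $\dot\delta_l=\phi'(z_l)\odot(E_{l+1}^{12})^\top\delta_{l+1}$, which is nonzero by regularity. So $\dot\delta_lh_{l-1}^\top\not\equiv0$. ∎

### A.2 Genericity

**Lemma A.2.** *Almost every $\bar\theta\in\mathcal M_C$ is regular. For almost every $(\bar\theta,E)$ and every layer $l$ containing clones, some coordinate of $\dot h_l$ is outside the span of the coordinates of $h_l$. The same holds for $\dot\delta_l$ and $\delta_l$.*

*Proof.* Let $f$ be analytic on $\mathbb R$ and not a polynomial, and let $c_1,\dots,c_k$ be distinct and positive. We first claim that no nontrivial combination

$$\sum_i\alpha_if(c_is)+\alpha\,sf'(c_1s)$$

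is a polynomial on an interval. Otherwise it is a polynomial on $\mathbb R$. Its Taylor coefficients at $0$ then give $\sum_i\alpha_ic_i^j+\alpha jc_1^{j-1}=0$ for infinitely many $j$. This is impossible, because one term dominates as $j\to\infty$.

Linear independence of finitely many functions is certified by a determinant of their values at finitely many samples. That determinant is analytic in $(\bar\theta,E)$. So one example suffices for each layer. The cases $h_0=x$ and $\delta_H=z_H-y$ are immediate.

Fix a hidden layer $l$. Set every weight to $1$, except that the rows of $W_l$ in block $i$ have all entries equal to $c_i$. This point lies in $\mathcal M_C$ and has zero residual. Let $g$ be the sum of the coordinates of $h_{l-1}$, which is a nonconstant function of $x$.

On block $i$ we have $h_l=\phi(c_ig)$ and $\delta_l=\phi'(c_ig)\chi$, where $\chi$ is the sum of the coordinates of $\delta_{l+1}$. By the claim, $z_{l+1}$ is nonconstant, and therefore so are all later pre-activations. Up to a positive factor, $\chi$ is the product of the values of $\phi'$ in later hidden layers with the sum of the output errors. Thus $\chi\not\equiv0$.

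If the layer contains clones, number the blocks so that block 1 has at least two units. Take $E_l=e\mathbf 1^\top$, where $e\ne0$ is supported on block 1 and sums to zero. Set the other $E_j$ to zero. Then (1) gives

$$\dot h_l=g\,\phi'(c_1g)\,e,\qquad \dot\delta_l=g\,\phi''(c_1g)\,\chi\,e.$$

The claim for $f=\phi$ and $f=\phi'$ gives all the required independence. ∎

**Lemma A.3 (Rank of a batch sum).** *Let $u,v$ be analytic vector-valued functions of a sample. Suppose that $v$ depends only on $x$, and that for fixed $x$ the vector $u$ is linear in the error $z_H-y$. Suppose the coordinates of each span a space of dimension at least $j$, and let $b\ge j$. Then, for each fixed matrix $X$, the matrix $X+\sum_iu^{(i)}v^{(i)\top}$ has rank at least $j$ for almost every batch.*

*Proof.* Select $j$ independent coordinates of $u$ and of $v$. For almost every choice of $j$ samples, both $j\times j$ matrices of values are invertible. Give the remaining samples zero error. The corresponding minor of the batch sum is then nonzero.

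Now multiply all errors by $s$. The minor of $X$ plus the batch sum is a polynomial in $s$ with nonzero leading coefficient. So this minor is a nonzero analytic function of the batch on the whole Euclidean space, and it is nonzero almost everywhere. ∎

### A.3 Small-ball estimates

We use van der Corput's sublevel estimate (see Carbery et al., 1999). If $m\ge1$, $f\in C^m$ and $|f^{(m)}|\ge c>0$ on an interval, then the subset of that interval where $|f|\le u$ has length at most $C_m(u/c)^{1/m}$.

**Lemma A.4.** *Let $F(\alpha,\xi)$ be a real analytic function on a product of Euclidean spaces. Let $A$ be compact, and suppose $F(\alpha,\cdot)\not\equiv0$ for every $\alpha\in A$. There are a neighborhood $A'$ of $A$ and $C,\kappa>0$ such that*

$$\operatorname{vol}\{\xi\in\Omega:|F(\alpha,\xi)|\le u\}\le Cu^\kappa\qquad(\alpha\in A',\ u>0).$$

*Proof.* At each point of $A\times\Omega$, some directional derivative in $\xi$ of some order $m\ge0$ is nonzero. It is bounded away from zero on a product of two open balls around that point. If $m=0$, the sublevel set in these balls is empty for small $u$. If $m\ge1$, apply the sublevel estimate on lines in that direction, followed by Fubini's theorem. Finitely many such products cover $A\times\Omega$, and hence cover $A'\times\Omega$ for some neighborhood $A'$. ∎

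**Lemma A.5.** *For small enough $\bar d$, there are $C,\kappa>0$ such that the following holds. For $\theta\in\mathcal N$ with $d(\theta)>0$ and any batch density bounded by $\rho$, each of these events has probability at most $Cu^\kappa$:*

1. *$\operatorname{off}(G)\le u\,d(\theta)$.*
2. *$\|v^\top G_l^{11}\|\le u$, or $\|G_l^{11}v\|\le u$, for a given unit vector $v$ in the relevant space of block-constant vectors.*
3. *The smallest singular value of the $k_l\times k_{l-1}$ matrix $X+G_l^{11}$ is at most $u$. Here $X$ is any given matrix in a fixed bounded set, and $b\ge\min(k_{l-1},k_l)$.*

*Items 2 and 3 also hold when $d(\theta)=0$.*

*Proof.* For item 1, the off-diagonal part of $s^{-1}G(\bar\theta+sE)$ extends analytically to $s=0$. Apply Lemma A.4 to the sum of its squared entries, with $A=\{\bar\theta\in K,\ \operatorname{off}(E)=1,\ s=0\}$. Lemma A.1 supplies the hypothesis.

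For item 2, apply Lemma A.4 to the squared norm, with $A$ the product of $K$ and the unit sphere. Regularity supplies the hypothesis.

For item 3, apply it to the sum of squared maximal minors, with $A$ the product of $K$ and a closed ball. Lemma A.3 supplies the hypothesis. Since the matrix is bounded, each maximal minor is at most a constant times the smallest singular value.

Finally, choose $\bar d$ so that all parameters arising from $\mathcal N$ lie in the resulting neighborhoods. ∎

**Proof of Proposition 2.1.** Genericity is Lemma A.2, and the $O(d)$ bound on signals was shown in Lemma A.1.

For the output, note that $P_lE_lh_{l-1}=0$ at $\bar\theta$, and that $P_l\bar W_l=\bar W_lP_{l-1}$. By induction on $l$, the derivative of $P_lz_l$ in direction $E$ is zero. Since $P_H=I$, the output changes by $O(d^2)$.

Lastly, $\operatorname{off}(G)$ is at most a constant times the largest within-block difference of a signal on the batch. So item 2 follows from Lemma A.5(1). ∎

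### A.4 Proof of the escape law

In the next lemma, $P$ and $P'$ are the projections on the output and input sides of $G$.

**Lemma A.6 (One Shampoo step).** *Let $L=L^\circ+GG^\top$ and $R=R^\circ+G^\top G$, with $L^\circ,R^\circ\succeq0$. Suppose that $\Lambda\ge1$, $0<s\le1$, and*

$$\|L\|,\|R\|\le\Lambda,\qquad (L^\circ)^{11},(R^\circ)^{11}\succeq\Lambda^{-1}I,\qquad \operatorname{off}(L^\circ),\operatorname{off}(R^\circ)\le m,$$
$$\|L^{22}\|,\|R^{22}\|\le s^2,\qquad\|G^{22}\|\le\Lambda s^2.$$

*Then $Q=L^{-p}GR^{-p}$ satisfies $\|Q\|\le\sqrt\Lambda$ and*

$$\operatorname{off}(Q)\le3\Lambda s^{1-2p},\tag{3}$$
$$\operatorname{off}(G)\le15\Lambda^4\big(s^{2p}\operatorname{off}(Q)+s^{1+2p}+m\big).\tag{4}$$

*Proof.* By transposition, it suffices to treat the $21$ parts.

**Norm of the update.** Both $L^{-1/2}G$ and $R^{-1/2}G^\top$ have norm at most one. Put $N=L^{-1/4}GR^{-1/4}$. The nonzero eigenvalues of $NN^\top$ are those of $(L^{-1/2}G)(R^{-1/2}G^\top)$, so $\|N\|\le1$. Since $Q=L^{1/4-p}NR^{1/4-p}$, we get $\|Q\|\le\sqrt\Lambda$.

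**Leading eigenspaces.** Let $\Pi$ project onto the leading $\operatorname{rank}P$ eigenvectors of $L$, and define $\Pi'$ from $R$ and $P'$ in the same way. By the min–max principle, the eigenvalues of $L$ are at least $\Lambda^{-1}$ on $\Pi$ and at most $s^2$ on $\Pi^\perp$. From $L\succeq\Lambda^{-1}\Pi$ we get $\|\Pi P^\perp\|^2\le\Lambda s^2$. The same argument applies to $R$, so

$$\alpha:=\|\Pi-P\|\le\sqrt\Lambda\,s,\qquad\|\Pi'-P'\|\le\sqrt\Lambda\,s.$$

Consequently,

$$\|Q^{21}-\Pi^\perp Q\Pi'\|\le2\Lambda s.\tag{5}$$

**Upper bound.** We have $\Pi^\perp Q\Pi'=(\Pi^\perp L^{1/2-p})(L^{-1/2}G)(R^{-p}\Pi')$, whose norm is at most $s^{1-2p}\Lambda^p$. Together with (5), this proves (3).

**Lower bound.** Note that $\|P^\perp G\|\le s$. If $s^2>1/(2\Lambda)$, then $s\le\sqrt{2\Lambda}\,s^{1+2p}$ and (4) follows. So assume $s^2\le1/(2\Lambda)$.

The matrix $\Pi^\perp LP=(\Pi^\perp L)(\Pi^\perp P)$ has norm at most $s^2\alpha$. It also equals

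$$(\Pi^\perp P)(PL^\circ P)+\Pi^\perp(P^\perp L^\circ P)+\Pi^\perp GG^\top P.$$

The first term has norm at least $\alpha/\Lambda$. Therefore $\alpha/\Lambda\le s^2\alpha+m+\sqrt\Lambda\|\Pi^\perp G\|$, and so $\alpha\le2\Lambda(m+\sqrt\Lambda\|\Pi^\perp G\|)$. It follows that

$$\|G^{21}\|\le\|\Pi^\perp G\|+\sqrt\Lambda\,\alpha\le3\Lambda^2\|\Pi^\perp G\|+2\Lambda^2m.\tag{6}$$

We bound $\Pi^\perp G$ in two pieces. The column and row spaces of $G$ lie in the ranges of $L$ and $R$, so $G=L^pQR^p$. With (5), this gives

$$\|\Pi^\perp G\Pi'\|\le s^{2p}\Lambda^p\big(\|Q^{21}\|+2\Lambda s\big).$$

Also $\|G\Pi'^\perp\|\le s$, so

$$\|\Pi^\perp G\Pi'^\perp\|\le\|G^{22}\|+\alpha\|G\Pi'^\perp\|+\|P^\perp G\|\,\|\Pi'-P'\|\le3\Lambda s^2.$$

Adding the two bounds gives $\|\Pi^\perp G\|\le\Lambda s^{2p}\|Q^{21}\|+5\Lambda^2s^{1+2p}$. Substituting in (6) proves (4). ∎

**Proof of Theorem 3.1.** Write $d_t^*=\max_{j\le t}d_j$ and $d_{-1}^*=0$.

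**Step 1: good steps.** Call step $t$ *$\Lambda$-good* if $\operatorname{off}(G_t)\ge d_t/\Lambda$ and, in every layer, $\beta L_{t-1}^{11}$ and $\beta R_{t-1}^{11}$ are at least $\Lambda^{-1}I$. We claim that, for some $C,\kappa'>0$ and all $t$,

$$\mathbb P(t<T\text{ and step }t\text{ is not }\Lambda\text{-good})\le C\Lambda^{-\kappa'}.\tag{7}$$

The condition on $G_t$ is covered by Lemma A.5(1). Consider $L_{t-1}^{11}$, which has size $k\times k$. If $t<k$, it dominates $\beta^kL_{-1}^{11}$, which is enough.

If $t\ge k$, go through the preceding $k$ steps in order. Before the $i$th of them, choose a unit vector $v_i$ orthogonal to the vectors $w_1,\dots,w_{i-1}$ already constructed. After seeing that step's gradient, choose a unit vector $e_i$ so that $w_i=G^{11}e_i$ satisfies $\langle v_i,w_i\rangle=\|v_i^\top G^{11}\|$.

By Lemma A.5(2), all $k$ inner products exceed $u$, except with probability $Cu^\kappa$. In that case $|\det(w_1,\dots,w_k)|\ge u^k$. The $w_i$ are bounded, so

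$$L_{t-1}^{11}\succeq\beta^k\sum_iw_iw_i^\top\succeq c\,u^{2k}I.$$

The argument for $R$ is the same. This proves (7).

**Step 2: two inequalities.** Let $t<T$. Summing (2) with the weights $\beta^{t-j}$, and using $\nu\le\varepsilon^2\le(d_t^*)^2$, gives a constant $C_1\ge1$ with

$$\|(L_t+\nu I)^{22}\|\le(C_1d_t^*)^2,\qquad\operatorname{off}(\beta L_{t-1}+\nu I)\le C_1d_{t-1}^*.$$

The same bounds hold for $R$, and both accumulators have bounded norm. Decrease $\bar d$ so that $C_1\bar d\le1$.

For $\Lambda$ above a fixed constant, Lemma A.6 applies on a $\Lambda$-good step, with $L^\circ=\beta L_{t-1}+\nu I$, $R^\circ=\beta R_{t-1}+\nu I$, $s=C_1d_t^*$ and $m=C_1d_{t-1}^*$. The update rule gives

$$|d_{t+1}-\eta\operatorname{off}(Q_t)|\le d_t.\tag{8}$$

Put $\zeta_t=d_t/\omega$ and $\zeta_t^*=d_t^*/\omega$, and recall that $\omega^{2p}=\eta\le1$. Absorbing constants into $\Lambda$, inequalities (3), (4) and (8) yield

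$$\zeta_{t+1}\le\zeta_t^*+\Lambda^2(\zeta_t^*)^a,\tag{9}$$
$$\zeta_t\le\Lambda^6\big((\zeta_t^*)^{2p}\zeta_{t+1}+2(\zeta_t^*)^{1+2p}+\zeta_{t-1}^*\big).\tag{10}$$

**Step 3: iteration.** Fix $n$ and put $\Lambda_j=\Lambda^{n-j}$. Choose $\Lambda\ge8$ large enough for Step 2 and so that $\sum_{i\ge1}C\Lambda^{-\kappa'i}\le\gamma$. This choice does not depend on $n$. By (7), with probability at least $1-\gamma$, either $T<n$ or every step $j<n$ is $\Lambda_j$-good. We work on the event that $T\ge n$ and all these steps are good.

Define

$$Y_j=\log(1/\zeta_j),\qquad\hat Y_j=\log(\omega/\hat d_j)=a^jY_0,\qquad B=\frac{7\log\Lambda}{(1-a)^2},\qquad c_a=\inf_{i\ge0}\frac{a^{-i}}{i+1}>0.$$

Assume that

$$c_a\hat Y_n\ge B+\frac{7\log\Lambda}p.\tag{11}$$

We prove by induction on $j\le n$ that

$$\zeta_{j-1}^*\le\Lambda_j^{-7}\zeta_j,\qquad|Y_{i+1}-aY_i|\le7\log\Lambda_i\quad(0\le i<j).\tag{12}$$

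This is trivial for $j=0$. If (12) holds at $j$, then $\zeta_j^*=\zeta_j$, and summing the errors gives

$$|Y_j-\hat Y_j|\le7\log\Lambda\sum_{i\ge0}a^i(n-j+1+i)\le B(n-j+1).\tag{13}$$

Let $j<n$. We have $\hat Y_j=a^{-(n-j)}\hat Y_n\ge c_a(n-j+1)\hat Y_n$. So (11) and (13) imply $2pY_j\ge14\log\Lambda_j$, that is, $\zeta_j^{2p}\le\Lambda_j^{-14}$.

The last two terms on the right of (10) therefore total at most $(2\Lambda_j^{-8}+\Lambda_j^{-1})\zeta_j\le\zeta_j/2$. Inequalities (9) and (10) now give

$$\Lambda_j^{-7}\zeta_j^a\le\zeta_{j+1}\le\Lambda_j^7\zeta_j^a.$$

In particular, $\zeta_j/\zeta_{j+1}\le\Lambda_j^7\zeta_j^{2p}\le\Lambda_{j+1}^{-7}$. This proves (12) at $j+1$.

Part 1 follows from (13) at $j=n$, on choosing $C_\gamma\ge e^B$ large enough to ensure (11).

**Step 4: the hitting time.** Put $Y=\log(\omega/r)$ and $n=\lceil t_r\rceil+1<t_r+2$. Then $a^2Y\le\hat Y_n\le aY$. For large $C_\gamma$, condition (11) holds, and (13) gives $Y_n\le aY+B<Y$. Hence $\tau_r\le n$.

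If $j=\lfloor t_r\rfloor-1$ is nonnegative, then $\hat Y_j\ge Y/a$ and $n-j+1\le4$. So $Y_j\ge Y/a-4B>Y$ for large $C_\gamma$. By (12) the distances are nondecreasing, which gives $\tau_r\ge\lfloor t_r\rfloor$. This bound is trivial if $j<0$. Thus $|\tau_r-t_r|<2$. ∎

### A.5 Proofs for Muon

Fix a matrix, and let $P,P'$ have ranks $k=k_l$ and $k'=k_{l-1}$. Put $j=\min(k,k')$. Let $\Pi,\Pi'$ project onto the leading $j$ left and right singular vectors of $M$, in the decomposition used by the spectral rule. Then $\Pi Q=Q\Pi'$.

Write $s_j(\cdot)$ for the $j$th largest singular value. If $s_j(M)>0$, then $\Pi=MZ$ for a matrix $Z$ of norm $1/s_j(M)$, and similarly for $\Pi'$ and $M^\top$. So, for any projections $S,S'$,

$$\|S\Pi\|\le\frac{\|SM\|}{s_j(M)},\qquad\|\Pi'S'\|\le\frac{\|MS'\|}{s_j(M)}.\tag{14}$$

**Lemma A.7 (One matched step).** *If the matrix is matched and $s_j(M^{11})>0$, every spectral rule satisfies*

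$$\operatorname{off}(Q)\le\frac{2\|Q\|\,\|M-M^{11}\|}{s_j(M^{11})}.$$

*Proof.* Put $\alpha=\|M-M^{11}\|/s_j(M^{11})$. Since $s_j(M)\ge s_j(M^{11})$, inequality (14) gives $\|P^\perp\Pi\|\le\alpha$ and $\|\Pi'P'^\perp\|\le\alpha$.

If $P^\perp=0$, there is no $21$ part. Otherwise, being matched means $k\ge k'$. Then $\Pi'$ and $P'$ have equal rank, so $\|\Pi'^\perp P'\|\le\alpha$. Hence

$$Q^{21}=P^\perp\Pi QP'+P^\perp Q\Pi'^\perp P'$$

has norm at most $2\alpha\|Q\|$. The $12$ part follows by transposition. ∎

**Proof of Theorem 4.1.** For $t<T$, inequality (2) and $\mu<1$ give $\|M_t\|\le C$ and $\|M_t-M_t^{11}\|\le Cd_t^*$. Let $\sigma_t$ be the minimum of $1$ and the values $s_j(M_t^{11})$ over the matrices that use a spectral rule. Apply Lemma A.7 to those matrices, and use $Q_t=M_t$ for the others. Then (8) gives

$$d_{t+1}^*\le d_t^*\,(1+C\eta/\sigma_t).$$

By Lemma A.5(3) with $X=\mu M_{t-1}^{11}$, the conditional probability that $\sigma_t\le u$ is at most $Cu^\kappa$. Take $q=\min(1,\kappa/2)$. Then $\sigma_t^{-q}$ has bounded conditional expectation. Since $(1+z)^q\le1+z^q$ for $z\ge0$, the process

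$$(d_{t\wedge T}^*/\varepsilon)^q\exp\big(-C'\eta^q(t\wedge T)\big)$$

is a nonnegative supermartingale for a suitable constant $C'$. It starts at one. By the maximal inequality, it ever exceeds $1/\gamma$ with probability at most $\gamma$. This proves part 1.

For part 2, apply Lemma A.2 to the partition into singletons. It shows that, for almost every $\theta_0$, the coordinates of $h_{l-1}$ are independent and so are those of $\delta_l$. By Lemma A.3, $M_0$ has full rank almost surely.

Suppose $M_{t-1}$ has full rank. On a batch with zero errors, $M_t=\mu M_{t-1}$ also has full rank. So some maximal minor of $M_t$ is a nonzero analytic function of the batch. By induction, every $M_t$ has full rank almost surely, and all singular values of $Q_t$ equal one.

Deleting the off-diagonal parts of $Q_t$ changes its singular values by at most $\operatorname{off}(Q_t)$. Here $k=k'$, so the singular values of the resulting matrix are exactly those of $Q_t^{11}$ together with those of $Q_t^{22}$. Thus all singular values of $Q_t^{22}$ are at least $1-\operatorname{off}(Q_t)$. The residual increment is $-\eta Q_t^{22}$, and $\eta\operatorname{off}(Q_t)\le d_t+d_{t+1}$ by (8). ∎

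**Proof of Theorem 4.2.** Suppose first that layer $l$ contains clones and $k<k'$, so that $j=k$. Let $\bar M=\mu M_{-1}+G(\bar\theta)$, which has only a $11$ part. Let $\Gamma=\sum_i\dot\delta_l^{(i)}h_{l-1}^{(i)\top}$, which has only a $21$ part. By Appendix A.1, the first momentum matrix $M$ satisfies

$$M=\bar M+O(\varepsilon),\qquad P^\perp M=\varepsilon\Gamma+O(\varepsilon^2).$$

By Lemma A.2, for almost every $(\bar\theta,E)$, the coordinates of $(\delta_l,\dot\delta_l)$ span at least $k+1$ dimensions. The coordinates of $h_{l-1}$ span $k'\ge k+1$ dimensions. By (1), $\dot\delta_l$ is linear in the error.

Lemma A.3 therefore shows that, for almost every batch, $\bar M$ has rank $k$ while $\bar M$ stacked on $\Gamma$ has rank greater than $k$. Let $S$ project onto the row space of $\bar M$. Then $\Gamma S^\perp\ne0$, and this matrix has only a $21$ part.

For small $\varepsilon$, $s_k(M)$ is bounded below and $s_{k+1}(M)=O(\varepsilon)$. The projections $\Pi,P,\Pi',S$ all have rank $k$. So (14) gives $\|\Pi-P\|=O(\varepsilon)$ and $\|\Pi'-S\|=O(\varepsilon)$. Hence

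$$\begin{aligned}
\Pi^\perp M\Pi'^\perp&=P^\perp MS^\perp+(\Pi^\perp-P^\perp)M\Pi'^\perp+P^\perp M(\Pi'^\perp-S^\perp)\\
&=\varepsilon\,\Gamma S^\perp+O(\varepsilon^2).
\end{aligned}$$

Let $(s,u,v)$ be a leading singular triple of this matrix. It is also a singular triple of $M$, with $s=\varepsilon\|\Gamma S^\perp\|+O(\varepsilon^2)>0$. So Muon's update satisfies $u^\top Qv=1$.

The leading term $\varepsilon\Gamma S^\perp$ has only a $21$ part. The singular vector equations therefore give $\|Pu\|=O(\varepsilon)$ and $\|P'^\perp v\|=O(\varepsilon)$. Since $\|Q\|=1$, we obtain $\|Q^{21}\|\ge1-O(\varepsilon)$. By (8), $d_1\ge\eta-O(\varepsilon)$.

The remaining case is that layer $l-1$ contains clones and $k'<k$. Take $\Gamma=\sum_i\delta_l^{(i)}\dot h_{l-1}^{(i)\top}$, apply Lemma A.3 to $\delta_l$ and $(h_{l-1},\dot h_{l-1})$, and transpose the argument above. ∎
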